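# Degrees of Freedom and the Distribution of a Gaussian Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control studies judge an effect by the ratio of post- to pre-treatment prediction errors. With distributional outcomes, these errors are norms of random functions. This paper shows that the squared norm of a centered Gaussian vector in any separable Banach space, scaled to have mean $k$, dominates $\chi^2_k$ in third-degree stochastic dominance. Here $k$ is the mean squared norm divided by the largest variance of a unit linear functional. Euclidean norms attain the bound, and the degree cannot be lowered. The result proves a small-ball conjecture of Latała and Oleszkiewicz with the optimal exponent. It also applies to two centered, jointly Gaussian errors with arbitrary dependence and equal mean squared norms: their squared ratio lies below a squared Student variable in the increasing convex order. This gives finite-sample tests for distributional synthetic controls with fixed weights and Gaussian errors, given bounds on $k$ and on the growth of the mean squared error.

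## 1 Introduction

Many policy evaluations observe one treated unit for only a few periods. Van Dijcke, Gunsilius and Wright (2024), for example, study return-to-office mandates with two quarters of pre-treatment data. They compare a firm's tenure and title distributions with those of a synthetic firm, in the 2-Wasserstein and 1-Wasserstein distances. They then divide the post-treatment error by the pre-treatment error and rank this ratio among placebo firms.

Dividing removes differences in scale across firms, but it leaves differences in the shape of the errors. An error that moves in a single direction is often small by chance, while an error that moves in many directions rarely is. To interpret a large ratio, one needs to know how many degrees of freedom its denominator has. For Hilbert norms, the eigenvalues of the covariance operator answer this question. No such diagonalization exists for the $L^1$ or supremum norm.

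This paper gives an answer for every norm. Let $X$ be a nonzero centered Gaussian vector in a separable Banach space, and define

$$\sigma^2=\sup_{\|\ell\|\le1}\operatorname{Var}\ell(X),\qquad k=\mathbb E\|X\|^2/\sigma^2 .$$

The paper makes three contributions. First, it proves the sharp inequality

$$\mathbb E\big(v-\|X\|^2/\sigma^2\big)_+^2\le \mathbb E\big(v-\chi^2_k\big)_+^2\qquad\text{for all }v>0 .$$

Second, it deduces that the lower tail of $\|X\|^2/\sigma^2$ is at most $e^2/2$ times that of $\chi^2_k$, in every dimension and at every threshold. Third, it compares the ratio of two jointly Gaussian norms with Student's distribution, without assuming that they are independent.

These results relate to two literatures. The first concerns Gaussian small-ball probabilities. Let $\gamma$ be standard Gaussian measure, and let $K$ be a symmetric convex body with inradius $w$ and $\gamma(K)\le1/2$. Responding to a question of Vershynin, Latała and Oleszkiewicz (2005) proved that $\gamma(sK)\le(2s)^{w^2/4}\gamma(K)$ for $s\le1$. They conjectured that, for large $w$, the exponent can be raised to $\kappa w^2$ for any $\kappa<1$, with 2 replaced by a constant depending on $\kappa$. Corollary 2 below gives $\kappa=1$. They also showed that round cylinders are not extremal among sets of given measure and inradius. Theorem 1 identifies a sense in which cylinders are exactly extremal, by fixing the second moment of the norm instead.

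Klartag and Vershynin (2007) and Paouris and Valettas (2018) give bounds in terms of other parameters, which can be stronger for particular norms. Mourtada (2026) is a recent contribution to this area. I am not aware of an earlier sharp comparison with $\chi^2_k$ for general norms. The proof builds on the variance inequality of Cordero-Erausquin, Fradelizi and Maurey (2004).

The second literature concerns Studentization with unknown covariance. Satterthwaite (1946) approximated weighted sums of chi-square variables, and Hájek (1962) gave Student bounds when such a sum is an independent denominator. Székely and Bakirov (2003) found extremal probabilities for Gaussian quadratic forms. Those results use Euclidean structure. In synthetic controls, the ratio test of Abadie, Diamond and Hainmueller (2010) and its distributional version rely on exchangeability across units. The test below replaces that requirement with assumptions on the treated unit's own errors.

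Section 2 describes the setting, Section 3 states and discusses the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Approach

### *2.1 The ratio statistic*

Unit $0$ is treated after period $t^*$, units $1,\dots,J$ are controls, and there are $T$ periods. Given weights $\lambda_j$, the distributional synthetic control of Gunsilius (2023) leaves the gap

$$e_t=F_{0t}^{-1}-\sum_{j=1}^J\lambda_jF_{jt}^{-1}.$$

For ordinal outcomes, distribution functions replace quantile functions. The gap is measured in a norm, such as $L^2$, $L^1$ or the supremum norm on continuous functions. The statistic of interest is

$$r_0=\frac{R_{\rm post}}{R_{\rm pre}},\qquad R_{\rm pre}^2=\frac1{t^*}\sum_{t\le t^*}\|e_t\|^2,\qquad R_{\rm post}^2=\frac1{T-t^*}\sum_{t>t^*}\|e_t\|^2 .$$

Both $R_{\rm pre}$ and $R_{\rm post}$ are seminorms of the single vector $(e_1,\dots,e_T)$. The theory is therefore stated for seminorms.

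### *2.2 Degrees of freedom*

Throughout, $Z$ is a centered Gaussian vector in a separable real Banach space. The letters $D$ and $N$ denote continuous seminorms that are not almost surely zero at $Z$. Define

$$\sigma(D)^2=\sup\{\operatorname{Var}\ell(Z):\ \ell\text{ linear},\ |\ell|\le D\},\qquad k(D)=\frac{\mathbb E D(Z)^2}{\sigma(D)^2}.$$

Always $k(D)\ge1$. For a Hilbert norm, $k(D)$ is the trace of the covariance divided by its largest eigenvalue. For a Brownian bridge, it equals $\pi^2/6$ in the $L^2$ norm and $\pi^2/3$ in the supremum norm.

Below, $g$ is standard normal. The variables $\chi^2_k$ and $\tau_k$ are chi-square and Student with $k$ degrees of freedom, where $k>0$ need not be an integer.

## 3 Results

### *3.1 The lower tail of a Gaussian norm*

**Theorem 1.** *Let $0<k\le k(D)$ and $W=kD(Z)^2/\mathbb E D(Z)^2$. Then*

$$\mathbb E(v-W)_+^2\le\mathbb E(v-\chi^2_k)_+^2\qquad\text{for all }v>0. \tag{1}$$

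*Moreover, the ratio of the left side to the right side is nondecreasing in $v$.*

Since both variables have mean $k$, inequality (1) is third-degree stochastic dominance. Equality holds for the Euclidean norm of a standard Gaussian vector in $\mathbb R^k$. Appendix C shows that second-degree dominance, and hence first-degree dominance, can fail.

The idea of the proof is as follows. Write $W$ as the square of a 1-Lipschitz norm of a standard Gaussian vector $x$, and consider the remainder $|x|^2-W$. If the norm is the length of an orthogonal projection, this is the residual sum of squares, which is independent of $W$. For a general norm, its square root is still even and 1-Lipschitz. That is enough to sign its covariance with $(v-W)_+$. The identity that characterizes the chi-square law then survives as an inequality.

**Corollary 1.** *In the setting of Theorem 1, for all $\lambda,v>0$,*

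$$\mathbb E e^{-\lambda W}\le(1+2\lambda)^{-k/2}\qquad\text{and}\qquad \mathbb P(W\le v)\le\frac{e^2}{2}\,\mathbb P(\chi^2_k\le v).$$

**Corollary 2.** *Let $K\subset\mathbb R^d$ be a symmetric convex body with inradius $w$ and $\gamma(K)\le1/2$. Then for $0<s\le1$,*

$$\gamma(sK)\le2\big(s\,e^{(1-s^2)/2}\big)^{w^2}\gamma(K).$$

For $w\ge1$, the right side is at most $(2\sqrt e\,s)^{w^2}\gamma(K)$, which proves the conjecture of Latała and Oleszkiewicz. No exponent $\kappa w^2$ with $\kappa>1$ is possible. Indeed, the Euclidean ball of measure $1/2$ has $w^2/d\to1$, and $\gamma(sK)$ is of order $s^d$ as $s\to0$.

### *3.2 How large can the ratio be without an effect?*

The next result places no restriction on the dependence between numerator and denominator.

**Theorem 2.** *Let $0<k\le k(D)$ and*

$$r=\frac{N(Z)\big/\sqrt{\mathbb E N(Z)^2}}{D(Z)\big/\sqrt{\mathbb E D(Z)^2}}.$$

*(i) For every nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$, we have $\mathbb E\varphi(r^2)\le\mathbb E\varphi(\tau_k^2)$.*

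*(ii) For every $c>0$, we have $\mathbb P(r\ge c)\le9\,\mathbb P(|\tau_k|\ge c)$.*

*(iii) If $N=|\ell|$ for a linear functional with $\ell(Z)$ independent of $D(Z)$, then $\mathbb P(r\ge c)\le\mathbb P(|\tau_k|\ge c)$ for every $c>0$.*

At every integer $k$, the classical Student ratio attains equality in (i) and (iii). Part (i) is informative when $k>2$, while part (ii) covers all $k$.

The application to synthetic controls uses the following null hypothesis.

**Assumption 1.** *The weights are fixed, and $(e_1,\dots,e_T)$ is a centered Gaussian vector with components in a separable Banach space. For a known $\theta>0$, we have $0<\mathbb E R_{\rm post}^2\le\theta^2\,\mathbb E R_{\rm pre}^2$.*

For $s,t\le t^*$, let $\Gamma_{st}$ be the supremum of $|\operatorname{Cov}(\ell(e_s),\ell'(e_t))|$ over unit functionals $\ell,\ell'$. Define

$$k_*=\frac{\sum_{t\le t^*}\mathbb E\|e_t\|^2}{\lambda_{\max}(\Gamma)}.$$

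For $k>2$ and $\alpha\in(0,1)$, let $q$ satisfy $\mathbb P(|\tau_k|>q)=\alpha$, and put

$$c_\alpha(k)^2=\mathbb E\big[\tau_k^2\,\big|\,|\tau_k|>q\big].$$

**Corollary 3.** *Let Assumption 1 hold and let $0<k\le\max(1,k_*)$. Then $\mathbb P(r_0\ge\theta c)\le9\,\mathbb P(|\tau_k|\ge c)$ for all $c>0$. If $k>2$, then also*

$$\mathbb P\big(r_0\ge\theta\,c_\alpha(k)\big)\le\alpha .$$

*Both bounds hold for the limit superior if the gaps, after a common rescaling, converge weakly to a vector satisfying Assumption 1. In that case $k_*$ is computed for the limit.*

**Table 1: Critical Values at the 5% Level**

| $k$ | 3 | 4 | 6 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|
| Student's $q$ | 3.18 | 2.78 | 2.45 | 2.23 | 2.09 | 1.96 |
| $c_{0.05}(k)$ | 5.93 | 4.32 | 3.39 | 2.89 | 2.60 | 2.37 |

*Note:* the last row is rounded up. It uses $c_\alpha(k)^2=\frac{k}{k-2}\{1+2q(1+q^2/k)f_k(q)/\alpha\}$, where $f_k$ is the Student density.

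To illustrate, suppose that all gaps have the same law, so that $\theta=1$, and that a single gap has $k_1$ degrees of freedom. Bounding $\lambda_{\max}(\Gamma)$ by the largest row sum gives three cases:

- With independent pre-treatment periods, $k_*=t^*k_1$.
- If functionals of $e_s$ and $e_t$ have correlation at most $\rho^{|s-t|}$, then $k_*\ge t^*k_1(1-\rho)/(1+\rho)$.
- Under any Gaussian dependence, $k_*\ge k_1$.

Variation within a distribution therefore supplies degrees of freedom in the same way as additional periods do. Take two pre-treatment quarters, with gaps proportional to Brownian bridges and measured in the supremum norm. The critical value 3.39 is valid if those quarters are independent, and 5.93 is valid under any Gaussian dependence.

### *3.3 Discussion*

The factor in Theorem 2(ii) cannot be reduced to one at all thresholds. Let $N$ and $D$ be Euclidean norms of independent standard Gaussian vectors of dimensions $d$ and $k$. As $d\to\infty$,

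$$\mathbb P(r\ge1)\to\mathbb P(\chi_k^2\le k)>\tfrac12\ge\mathbb P(|\tau_k|\ge1).$$

I do not claim that the constants 9 and $e^2/2$, or the critical values $c_\alpha(k)$, are the smallest possible.

Corollary 3 also has limits. The researcher must supply $\theta$ and, to go beyond $k=1$, a lower bound on $k_*$. Weights estimated on a separate sample are covered if Assumption 1 holds conditionally on that sample. Simplex weights fitted on the same pre-treatment periods are not covered. The corollary therefore does not by itself reassess the empirical findings of Van Dijcke, Gunsilius and Wright.

## 4 Conclusion

One number, the ratio of a mean squared norm to the largest variance of a unit functional, bounds how often a centered Gaussian error can be small. The chi-square law is the worst case in third-degree stochastic dominance, whatever the norm and the dimension. Student's law plays the corresponding role for squared ratios in the increasing convex order, even under dependence. Estimating the degrees of freedom from individual-level data, and allowing for constrained weights fitted in sample, remain open.

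# Appendix

## A Known Gaussian inequalities

The proofs use four published results.

**(G1)** (Cordero-Erausquin, Fradelizi and Maurey 2004.) Let $K\subset\mathbb R^d$ be a symmetric convex body, and let $\gamma_K$ be $\gamma$ conditioned on $K$. For every even, locally Lipschitz $f:\mathbb R^d\to\mathbb R$,

$$\operatorname{Var}_{\gamma_K}f\le\tfrac12\int|\nabla f|^2\,d\gamma_K .$$

The locally Lipschitz case follows from the smooth case by mollification. The choice $f(x)=|x|^2$ gives their (B)-theorem: $u\mapsto\log\gamma(e^uK)$ is concave.

**(G2)** (Kwapień 1994.) The median of a norm of a Gaussian vector is at most its mean.

**(G3)** (Latała and Oleszkiewicz 1999.) If $s,a>0$ and $\mathbb P(N(Z)\le s)=\mathbb P(|g|\le a)$, then $\mathbb P(N(Z)\le us)\ge\mathbb P(|g|\le ua)$ for all $u\ge1$.

**(G4)** (Royen 2014.) For all $s,u>0$,

$$\mathbb P(N(Z)\le s,\ D(Z)\le u)\ge\mathbb P(N(Z)\le s)\,\mathbb P(D(Z)\le u).$$

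This passes from finite dimensions to separable Banach spaces because a continuous seminorm is a countable supremum of absolute values of linear functionals.

Theorem 1 uses only (G1).

## B Proof of Theorem 1

The main step is the following inequality, which is an identity for chi-square variables.

**Proposition A-1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with $\|x\|\le|x|$, where $|x|$ is the Euclidean norm. Under $\gamma$, put $W=\|x\|^2$ and $k=\mathbb E W$. Then for all $v>0$,*

$$\mathbb E\big[(k-W)(v-W)_+\big]\le2\,\mathbb E[W;\,W\le v]. \tag{A-1}$$

*Proof.* Let $Q(x)=|x|^2-W(x)$. Write $\mathbb E_v$, $\operatorname{Var}_v$ and $\operatorname{Cov}_v$ for moments conditional on the symmetric convex body $\{W\le v\}$. Define

$$F(v)=\mathbb P(W\le v),\qquad H(v)=\mathbb E(v-W)_+,\qquad a(v)=\mathbb E_vQ .$$

*Step 1: A variance bound for the remainder.* Let $n(x)$ be the gradient of the norm, which exists almost everywhere. It satisfies $|n(x)|\le1$, and homogeneity gives $\langle x,n(x)\rangle=\|x\|$. Hence

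$$|\nabla Q|^2=4\big|x-\|x\|\,n(x)\big|^2=4\big(|x|^2-2W+W|n(x)|^2\big)\le4Q .$$

Since $Q$ is even, (G1) yields

$$\operatorname{Var}_vQ\le2a(v). \tag{A-2}$$

*Step 2: Differentiating along dilations.* Let $f$ be continuous and homogeneous of degree $m\ge0$. A change of variables gives

$$\mathbb E[f;\,W\le v]=(2\pi)^{-d/2}v^{(d+m)/2}\int_{\{W\le1\}}f(z)e^{-v|z|^2/2}\,dz .$$

This is smooth in $v>0$, and

$$2v\frac{d}{dv}\mathbb E[f;\,W\le v]=\mathbb E\big[(d+m-|x|^2)f;\,W\le v\big].$$

Apply the formula to $f=1$ and $f=Q$. Using $|x|^2=Q+W$ and then (A-2),

$$2v\,a'(v)=2a(v)-\operatorname{Var}_vQ-\operatorname{Cov}_v(W,Q)\ge-\operatorname{Cov}_v(W,Q). \tag{A-3}$$

*Step 3: The sign of the covariance.* Define

$$C(v)=\mathbb E\big[(v-W)_+(Q-a(v))\big]=-F(v)\operatorname{Cov}_v(W,Q).$$

Because $\mathbb E[Q-a(v);\,W\le v]=0$, we have $C'=-a'H$. Inequality (A-3) says that $a'\ge C/(2vF)$. Therefore

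$$C'+hC\le0,\qquad\text{where } h(v)=\frac{H(v)}{2vF(v)}\in[0,\tfrac12].$$

So $C(v)\exp\big(\int_0^vh\big)$ is nonincreasing. It tends to zero as $v\downarrow0$, since $Q$ is bounded on $\{W\le1\}$. Hence $C\le0$ everywhere.

*Step 4: Removing the conditioning.* Let $b(v)=\mathbb E[(v-W)_+Q]/H(v)$. Then $C=(b-a)H$, so $b\le a$. Since $H'=F$,

$$b'=(a-b)F/H\ge0 .$$

By dominated convergence, $b(v)\to\mathbb E Q=d-k$ as $v\to\infty$. Thus $b(v)\le d-k$ for every $v$. Substituting $Q=|x|^2-W$, this reads

$$\mathbb E\big[(k-W)(v-W)_+\big]\le\mathbb E\big[(d-|x|^2)(v-W)_+\big].$$

Gaussian integration by parts gives $\mathbb E[(d-|x|^2)f]=-\mathbb E\langle x,\nabla f\rangle$ for Lipschitz $f$. For $f=(v-W)_+$, the right side equals $2\,\mathbb E[W;\,W\le v]$. This proves (A-1). ∎

*Proof of Theorem 1.*

*Step 1: Finite dimensions.* Take $W$ and $k$ as in Proposition A-1, and put

$$y(v)=\tfrac12\mathbb E(v-W)_+^2,\qquad y_0(v)=\tfrac12\mathbb E(v-\chi_k^2)_+^2 .$$

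Then $y'=H$ and $y''=F$. The left side of (A-1) equals $(k-v)y'+2y$, and the right side equals $2(vy''-y')$. Hence

$$2vy''+(v-k-2)y'-2y\ge0. \tag{A-4}$$

Integration by parts against the chi-square density gives

$$\mathbb E[(\chi_k^2-k)f(\chi_k^2)]=2\,\mathbb E[\chi_k^2f'(\chi_k^2)]$$

for $f(u)=(v-u)_+$. So $y_0$ satisfies (A-4) with equality.

Let $U=y'y_0-yy_0'$. Multiply (A-4) by $y_0$ and subtract $y$ times the equation for $y_0$. The result is $2vU'+(v-k-2)U\ge0$, which means that

$$v^{-(k+2)/2}e^{v/2}\,U(v)$$

is nondecreasing.

As $v\downarrow0$, we have $y=O(v^2)$, $y'=O(v)$, $y_0=O(v^{k/2+2})$ and $y_0'=O(v^{k/2+1})$. The displayed function is therefore $O(v^2)$, and so $U\ge0$ everywhere. Thus $y/y_0$ is nondecreasing. Both $y$ and $y_0$ are asymptotic to $v^2/2$ at infinity, so $y/y_0\le1$.

*Step 2: The general case.* Rescale $D$ so that $\mathbb E D(Z)^2=k$. Then $W=D(Z)^2$, and $k\le k(D)$ means that $\sigma(D)\le1$. By separability and the Hahn–Banach theorem, $D=\sup_i|\ell_i|$ for a sequence of continuous linear functionals. Put $W_n=\max_{i\le n}\ell_i(Z)^2$, which is nonzero for large $n$.

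The vector $(\ell_i(Z))_{i\le n}$ has the law of $(\langle u_i,x\rangle)_{i\le n}$, where $x$ is standard Gaussian in some $\mathbb R^d$, the $u_i$ span $\mathbb R^d$, and $|u_i|\le1$. Step 1 therefore applies to $W_n$ with $k_n=\mathbb E W_n$. Finally, $W_n\uparrow W$ and $k_n\uparrow k$, so both sides of (1) converge for each $v$. The inequality and the monotonicity pass to the limit. ∎

## C Consequences and sharpness of Theorem 1

*Proof of Corollary 1.* For $u\ge0$,

$$e^{-\lambda u}=\frac{\lambda^3}{2}\int_0^\infty(v-u)_+^2e^{-\lambda v}\,dv .$$

Integrating (1) against this kernel proves the first claim.

The second claim uses a standard passage from moment to tail comparisons (Pinelis 1998; Bentkus 2004). The distribution function $F_k$ of $\chi^2_k$ is log-concave, because its density is log-concave for $k\ge2$ and decreasing for $k<2$. With $\beta=F_k'(v)/F_k(v)$, it follows that $F_k(u)\le F_k(v)e^{\beta(u-v)}$ for all $u$. Take $s=v+2/\beta$. Then

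$$\mathbb E(s-\chi_k^2)_+^2=2\int_{-\infty}^s(s-u)F_k(u)\,du\le\frac{2e^2F_k(v)}{\beta^2}.$$

Markov's inequality gives $\mathbb P(W\le v)\le(\beta^2/4)\,\mathbb E(s-W)_+^2$. Combining these bounds with (1) proves the claim. ∎

*Proof of Corollary 2.* Choose $t\ge1$ with $\gamma(tK)=1/2$. Let $D$ be $w$ times the norm whose unit ball is $K$, and let $Z$ have law $\gamma$. Then $\sigma(D)=1$, and $D(Z)$ has median $tw$. By (G2), $k(D)=\mathbb E D(Z)^2\ge t^2w^2$. Corollary 1 and Markov's inequality give, for $\lambda\ge0$,

$$\gamma(stK)\le e^{\lambda s^2t^2w^2}(1+2\lambda)^{-t^2w^2/2}.$$

With $1+2\lambda=s^{-2}$, the right side equals $(se^{(1-s^2)/2})^{t^2w^2}$. The base is at most one, so the exponent may be lowered to $w^2$. Finally, the (B)-theorem in (G1) gives

$$\frac{\gamma(sK)}{\gamma(K)}\le\frac{\gamma(stK)}{\gamma(tK)}=2\gamma(stK).\qquad∎$$

*Second-degree dominance can fail.* On $\mathbb R\times\mathbb R^d$ with standard Gaussian measure, let $D_d(x,z)=|x|+|z|/\sqrt d$. Then $\sigma(D_d)^2=1+1/d$, and $D_d^2/\sigma(D_d)^2$ converges in $L^1$ to $W=(|g|+1)^2$. Put $k=\mathbb E W$, so that $k(D_d)\to k$. Equality of means gives

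$$\mathbb E(v-W)_+-\mathbb E(v-\chi_k^2)_+=\mathbb E(W-v)_+-\mathbb E(\chi_k^2-v)_+ .$$

Up to constants and powers of $v$, the upper tails of $W$ and $\chi^2_k$ are $e^{-v/2+\sqrt v}$ and $e^{-v/2}$. The difference is therefore positive for some $v$. At that $v$, the corresponding difference for $D_d$ is positive for all large $d$.

## D Proofs for the ratio statistic

The numerator is controlled by the following consequence of (G3). Its first part is the usual single-crossing argument, which also underlies the moment comparison in Latała and Oleszkiewicz (1999).

**Proposition A-2.** *Let $A=N(Z)^2/\mathbb E N(Z)^2$ and $G(v)=\mathbb P(g^2>v)$. For all $b,v\ge0$,*

$$\mathbb E(A-b)_+\le\mathbb E(g^2-b)_+\qquad\text{and}\qquad\mathbb P(A>v)\le G(v)/G(1).$$

*Proof.* By (G3), if $\mathbb P(A>u)-G(u)$ is nonpositive at some $u>0$, it is nonpositive at every larger $u$. Its integral over $(0,\infty)$ is zero, since both means equal one. Its integral over $(b,\infty)$ is therefore nonpositive, which is the first claim.

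The second claim is trivial for $v\le1$. For $v>1$, choose $b>0$ with $\mathbb E[g^2\mid g^2>b]=v$. The first claim and Markov's inequality give

$$\mathbb P(A>v)\le\frac{\mathbb E(g^2-b)_+}{v-b}=G(b).$$

It remains to show that $G(v)/G(b)\ge G(1)$. Define $\psi$ on $(b,\infty)$ by $G(\psi(u))=G(u)/G(b)$. This map sends the law of $g^2$ given $g^2>b$ to the law of $g^2$, and $\psi(u)<u$. The function

$$m(u)=-\frac{G(u)}{G'(u)}=\int_0^\infty\Big(\frac{u}{u+z}\Big)^{1/2}e^{-z/2}\,dz$$

is concave, because each integrand is concave in $u$. Since $\psi'(u)=m(\psi(u))/m(u)$,

$$(\log\psi')'(u)=\frac{m'(\psi(u))-m'(u)}{m(u)}\ge0 .$$

So $\psi$ is convex, and Jensen's inequality gives $\psi(v)\le\mathbb E g^2=1$. Hence $G(v)/G(b)=G(\psi(v))\ge G(1)$. ∎

*Proof of Theorem 2.* Normalize both seminorms to have mean square one, and abbreviate $N(Z)$ and $D(Z)$ to $N$ and $D$. Almost surely $D>0$, because $D$ dominates the absolute value of a nondegenerate normal variable. Let $\tilde r=\tilde N/D$, where $\tilde N$ has the law of $N$ and is independent of $D$. Write $S(c)=\mathbb P(|\tau_k|>c)$.

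*Step 1: An independent scalar numerator.* Polar coordinates give Craig's formula,

$$G(v)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{v}{2\sin^2\phi}\Big)\,d\phi .$$

The Laplace transform bound in Corollary 1 therefore implies

$$\mathbb E\,G(c^2D^2)\le\mathbb E\,G(c^2\chi_k^2/k)=S(c)\qquad\text{for all }c>0. \tag{A-5}$$

This proves (iii).

*Step 2: Removing the dependence.* Write $\log_+=\max(\log,0)$. For $u>0$,

$$\log_+(r/u)=\int_0^\infty\mathbf 1\{N>s,\ D\le s/u\}\,\frac{ds}{s}.$$

By (G4), the probability of the event in the integrand is at most $\mathbb P(N>s)\,\mathbb P(D\le s/u)$. Hence

$$\mathbb E\log_+(r/u)\le\mathbb E\log_+(\tilde r/u)\qquad\text{for all }u>0. \tag{A-6}$$

*Step 3: The convex order.* For $b>0$ and $z\ge0$,

$$(z-b)_+=b\log_+(z/b)+\int_b^\infty\log_+(z/u)\,du .$$

Together with (A-6), this gives $\mathbb E(r^2-b)_+\le\mathbb E(\tilde r^2-b)_+$. Now take $g$ independent of $D$. Apply Proposition A-2 conditionally on $D$, and then (A-5):

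$$\mathbb E(\tilde r^2-b)_+\le\mathbb E(g^2/D^2-b)_+=\int_b^\infty\mathbb E\,G(uD^2)\,du\le\mathbb E(\tau_k^2-b)_+ .$$

The case $b=0$ follows by monotone convergence. Every $\varphi$ in (i) is a constant plus a nonnegative mixture of the functions $(z-b)_+$. This proves (i).

*Step 4: The tail bound.* Proposition A-2 and (A-5) give $\mathbb P(\tilde r>s)\le S(s)/G(1)$ for all $s>0$. The density of $\log|\tau_k|$ is proportional to $e^x(1+e^{2x}/k)^{-(k+1)/2}$, which is log-concave. Its survival function is then log-concave too, so

$$S(s)\le S(c)(s/c)^{-p}\quad\text{for all }s>0,\qquad\text{where }p=-cS'(c)/S(c).$$

Put $u=ce^{-1/p}$. Then $\mathbf 1\{r\ge c\}\le p\log_+(r/u)$, and (A-6) yields

$$\mathbb P(r\ge c)\le p\int_u^\infty\mathbb P(\tilde r>s)\frac{ds}s\le\frac{S(c)}{G(1)}\Big(\frac uc\Big)^{-p}=\frac{e}{G(1)}\,S(c).$$

Since $G(1)>0.317$, the constant is below 9. This proves (ii). ∎

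*Proof of Corollary 3.* Apply Theorem 2 with $Z=(e_1,\dots,e_T)$, $D=R_{\rm pre}$ and $N=R_{\rm post}$. Assumption 1 gives $r_0\le\theta r$.

Every linear functional dominated by $D$ has the form $(t^*)^{-1/2}\sum_{t\le t^*}a_t\ell_t(e_t)$, with $\|\ell_t\|\le1$, $a_t\ge0$ and $\sum_ta_t^2\le1$. Its variance is at most $a^\top\Gamma a/t^*\le\lambda_{\max}(\Gamma)/t^*$. Hence $k(D)\ge\max(1,k_*)$, and Theorem 2(ii) gives the first bound.

For $k>2$, Theorem 2(i) and Markov's inequality give

$$\mathbb P\big(r\ge c_\alpha(k)\big)\le\frac{\mathbb E(\tau_k^2-q^2)_+}{c_\alpha(k)^2-q^2}=\alpha .$$

Finally, $r_0$ is unchanged by a common rescaling of the gaps, and it is continuous wherever $R_{\rm pre}>0$. The asymptotic statement follows from the continuous mapping and portmanteau theorems. ∎
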